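# The Asymptotically Optimal Trade-Off Between Current Distortion and Switching Frequency in Three-Phase Converters

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the least current distortion that an ideal three-phase converter with an inductive load can achieve with $N$ commutations per fundamental period, as $N\to\infty$. For any number of levels and any amplitude in the linear modulation range, the least rms distortion is asymptotic to $\Gamma/N$. The constant $\Gamma$ is the same for quarter-wave symmetric optimized pulse patterns and for arbitrary switching signals, so no controller improves on these patterns to leading order. We give a variational formula for $\Gamma$ and a closed form that is correct within a factor of two. Modulators that balance the volt-seconds over cells with a bounded number of commutations, such as space vector modulation, stay above $\Gamma$ at every amplitude that is not a multiple of the voltage step. For the two-level converter in the limit of low modulation index, we find $\Gamma$ exactly, together with switching sequences that attain it. They form an infinite family, and their distortion is about 8% below that of space vector modulation.**

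***Index Terms*—Optimized pulse patterns, harmonic distortion, pulse width modulation, fundamental limits, model predictive control.**

## I. Introduction

Every commutation of a power converter costs energy, and every commutation that is saved increases the current ripple. Optimized pulse patterns (OPPs) settle this conflict offline, by minimizing the distortion over periodic, symmetric waveforms with a given number of commutations [2]. Model predictive pulse pattern control (MP³C) tracks such patterns in closed loop [3], and Richter, Geyer and Morari [1] showed how to run it on a small FPGA.

That work rests on the premise that OPPs give the best trade-off between distortion and switching frequency. The premise raises three questions. What is the best trade-off? Can a controller do better by giving up periodicity and symmetry? Does the advantage over conventional modulation disappear when the pulse number is high? We address these questions in the limit of many commutations per period.

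### A. Problem Setup

A converter with $\ell\ge2$ levels has switch positions $u=(u_a,u_b,u_c)\in\{0,\dots,\ell-1\}^3$. In the complex $\alpha$-$\beta$ plane, normalized to one voltage step, it produces
$$v(u)=u_a+\omega u_b+\omega^2u_c,\qquad \omega=e^{2\pi i/3}.$$
The convex hull of these voltages is a hexagon with inradius $\rho_{\max}=(\ell-1)\sqrt3/2$. We normalize the fundamental period to one. The reference is $r(t)=\rho e^{2\pi it}$ with $0<\rho<\rho_{\max}$, which is the linear modulation range.

A *switching signal* is a piecewise constant function $u(t)$ with finitely many jumps on bounded intervals. A *commutation* changes one phase by one level. Larger jumps count as several commutations, separated by dwell times of length zero. The flux error $\psi$ obeys
$$\dot\psi=v(u)-r. \tag{1}$$
For an inductive load it is proportional to the current error. The commutation rate and the squared distortion of a signal are
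$$N(u)=\limsup_{T\to\infty}\frac{\#\text{commutations in }[0,T]}{T},\qquad D(u)=\inf_{\psi(0)}\limsup_{T\to\infty}\frac1T\int_0^T|\psi|^2dt .$$
For $\ell=2$, the device switching frequency is $N(u)/6$ times the fundamental frequency.

We compare three infima of $D(u)$ subject to $N(u)\le N$.

*a) All signals:* $D_{\rm all}(N,\rho)$ imposes no further constraint. It bounds the performance of every modulator and every controller.

*b) Pulse patterns:* $D_{\rm opp}(N,\rho)$ requires that the fundamental component of $v(u)$ be exactly $r$, and that
$$u(t+\tfrac16)=(\ell-1)(1,1,1)-(u_b,u_c,u_a)(t),\qquad u(-t)=(u_a,u_c,u_b)(t) \tag{2}$$
almost everywhere. These relations express three-phase, half-wave and quarter-wave symmetry. The two maps of $u$ act on $v$ as rotation by $\pi/3$ and as conjugation, and they preserve commutation counts.

*c) Cell-based modulators:* $D_k(N,\rho)$ requires a locally finite partition of time into half-open intervals, called cells, with at most $k$ commutations each. The average voltage over a cell must lie in the convex hull of the reference values on its closure. Dwell times, cell lengths and sequences are otherwise free. This class contains space vector modulation (SVM), discontinuous modulation, and hybrids of finitely many volt-second balanced sequences.

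### B. Review of Existing Results

Ripple formulas for specific modulators are classical [5], [6], and the roughly hyperbolic relation between distortion and switching frequency is well documented [4]. SVM has been improved by choosing among several short sequences [7] and by varying the cell length over the period [8], [9]. These works optimize within a prescribed family.

Numerical studies show that relaxing symmetry can help at a fixed pulse number [10], and that direct predictive control with long horizons comes close to OPPs [11]. Convex relaxations give numerical lower bounds for individual OPP instances [12]. To our knowledge, the optimal asymptotic constant over all three-phase switching signals has not been determined before.

Reducing a problem to a local one and then optimizing a density is a standard idea in high-resolution quantization [13] and in variational problems with two scales [15]. We use it in Section III. A related scalar problem has periodic minimizers [14]. With three states, the optimal sequence is known to depend intricately on the parameters, as in lamellar copolymer models [16].

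### C. Contribution and Outline of the Paper

Section II defines a local constant $\gamma(z)$ for a constant reference $z$. Section III proves that $N\sqrt{D_{\rm all}}$ and $N\sqrt{D_{\rm opp}}$ both converge to
$$\Gamma(\rho)=\Big(\int_0^1\gamma(r(t))^{2/3}dt\Big)^{3/2}. \tag{3}$$
Section IV brackets $\Gamma$ in closed form and shows that cell-based modulators miss it whenever $\rho$ is not an integer. Section V solves the local problem for $\ell=2$ as $\rho\to0$. This regime is that of a drive at low speed, where the amplitude falls and the pulse number rises together. Section VI gives numerical values.

All optimality statements are asymptotic in $N$. We obtain $\Gamma$ in exact closed form only for the two-level converter in the limit $\rho\to0$.

## II. The Problem With a Constant Reference

Fix $\rho_0<\rho_{\max}$. From here on, $C$ denotes constants that depend only on $\ell$ and $\rho_0$.

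Two elementary inequalities are used throughout. For $\tau_i\ge0$ and $G_i>0$, Hölder's inequality gives
$$\sum_i\frac{\tau_i^3}{G_i^2}\ge\frac{(\sum_i\tau_i)^3}{(\sum_iG_i)^2}. \tag{4}$$
If $|y(t)-y(t')|\ge a|t-t'|$ on an interval of length $\tau$, then
$$\int|y|^2\ge\frac1{2\tau}\iint|y(t)-y(t')|^2\ge\frac{a^2\tau^3}{12}. \tag{5}$$

We also need a simple way to produce prescribed volt-seconds. Let $|w|\le h\rho_{\max}$. Write $w$ as a nonnegative combination of two adjacent corners of the hexagon. The coefficients sum to at most $h$. Apply the six corners in a fixed order, with these coefficients as dwell times and zero dwell time for the other four. Then apply $(0,0,0)$ until time $h$. We call this a *slot* of length $h$. It satisfies
$$\int v=w,\qquad \int|v|\le2|w|.$$
It has at most $C$ commutations, and its dwell times are continuous in $w$.

For a constant reference $z$, define
$$\sigma_n(z)=\inf\big\{\|\psi\|_{L^2[0,1]}:\ \dot\psi=v(u)-z,\ u\text{ has at most }n\text{ commutations}\big\},$$
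where $\psi(0)$ is free. On an interval of length $\tau$, the corresponding infimum is $\tau^{3/2}\sigma_n(z)$. Put $\gamma_n=(n+1)\sigma_n$.

**Proposition 1** (Local Constant). *Let $|z|\le\rho_0$.*

*(i) The limit $\gamma(z)=\lim_n\gamma_n(z)=\sup_n\gamma_n(z)$ exists, and $\gamma(z)\le C|z|$.*

*(ii) Suppose that $u$ and $\psi$ have period $T$, with $M$ commutations per period and rms flux error $p$. Then $\gamma(z)\le Mp/T$.*

*(iii) If $n\ge C$ and $\sigma_n(z)<p\le n^{-5/6}$, some signal on $[0,1]$ with at most $n+C$ commutations has $\psi(0)=\psi(1)=0$ and $\|\psi\|_{L^2}\le(1+Cn^{-1/3})p$.*

*(iv) For $n\ge C$ we have $\gamma_n\le\gamma\le(1+Cn^{-1/3})\gamma_n$. The function $\gamma$ is continuous.*

*Proof.* (i) A succession of $P$ slots of length $1/P$ with $w=z/P$ gives $|\psi|\le3|z|/P$. For small $n$, use $u=0$. Hence $\gamma_n\le C|z|$.

If $z$ is a converter voltage, every $\sigma_n$ vanishes. Otherwise $\sigma_n>0$ by (4) and (5). Cut a signal with at most $n+n'+1$ commutations at commutation number $n+1$, or at its end if there is no such commutation. Then (4) yields
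$$1/\sigma_{n+n'+1}\le1/\sigma_n+1/\sigma_{n'} .$$
The sequence $1/\sigma_{n-1}$ is therefore subadditive, and Fekete's lemma proves (i).

(ii) Compressing $P$ periods into $[0,1]$ gives $\sigma_{PM}\le p/(PT)$. Let $P\to\infty$.

(iii) Take a signal with at most $n$ commutations and $\|\psi\|_{L^2}\le p$. Put $\eta=n^{-1/3}$ and $b=p/\sqrt\eta$. There are $t_1\in[0,\eta]$ and $t_2\in[1-\eta,1]$ with $|\psi(t_1)|,|\psi(t_2)|\le b$. Keep the signal on $[t_1,t_2]$. Place slots of length $h=b/(\rho_{\max}-\rho_0)$ before and after it, with volt-seconds $hz+\psi(t_1)$ and $hz-\psi(t_2)$.

The new flux error starts and ends at zero. In the slots $|\psi|\le Cb$, so they add at most $Cb^3\le Cp^2n^{-1/3}$ to $\int|\psi|^2$. The total length is at least $1-2\eta$. Rescaling to length one multiplies the integral by at most $1+C\eta$.

(iv) Repeat the signal from (iii), apply (ii), and let $p\downarrow\sigma_n$. This gives the upper bound. Each $\sigma_n$ is 1-Lipschitz in $z$, so $\gamma$ is a uniform limit of continuous functions. □

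The symmetries in (2) show that $\gamma$ is invariant under conjugation and under rotation by $\pi/3$.

## III. The Trade-Off for a Rotating Reference

We first bound the distortion of an arbitrary signal on an interval. We then construct pulse patterns that meet the bound.

**Proposition 2.** *Let a signal have $M$ commutations in the interior of an interval $I$, and let $E=\int_I|\psi|^2$. For all $n$ and $h>0$,*
$$\int_I\big(\gamma_n(r(t))-2\pi(n+1)\rho h\big)_+^{2/3}dt\le\Big(M+(n+1)\big(|I|/h+1\big)\Big)^{2/3}E^{1/3}. \tag{6}$$

*Proof.* Cut $I$ at every $(n+1)$th commutation and at time steps of length $h$. This gives at most $M/(n+1)+|I|/h+1$ pieces. Each has length $\tau\le h$ and at most $n$ interior commutations.

Freezing the reference at any time $t$ of a piece changes $\psi$ by at most $2\pi\rho\tau^2$. The integral $E'$ of $|\psi|^2$ over the piece therefore satisfies
$$\sqrt{E'}\ge\tau^{3/2}\big(\sigma_n(r(t))-2\pi\rho h\big)$$
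for every such $t$. Thus the integral of $(\sigma_n(r(t))-2\pi\rho h)_+^{2/3}$ over the piece is at most $E'^{1/3}$. Sum over the pieces using Hölder's inequality, and multiply by $(n+1)^{2/3}$. □

**Theorem 1** (Optimal Trade-Off). *For every $\ell\ge2$ and $0<\rho<\rho_{\max}$,*
$$\lim_{N\to\infty}N\sqrt{D_{\rm all}(N,\rho)}=\lim_{N\to\infty}N\sqrt{D_{\rm opp}(N,\rho)}=\Gamma(\rho).$$
*After division by $\rho$, the convergence is uniform on $(0,\rho_0]$ for every $\rho_0<\rho_{\max}$.*

*Proof.* Put $J=(\Gamma/\rho)^{2/3}$, so that $J\le C$. Since $D_{\rm all}\le D_{\rm opp}$, it suffices to bound the first from below and the second from above.

*Lower bound.* Apply (6) on $[0,T]$ with $h=N^{-1/2}$, and let $T\to\infty$ through the integers. With Proposition 1(iv) we obtain
$$\big(N+(n+1)\sqrt N\big)^{2/3}\Big(\frac{D_{\rm all}}{\rho^2}\Big)^{1/3}\ge\frac{J}{1+Cn^{-1/3}}-\Big(\frac{2\pi(n+1)}{\sqrt N}\Big)^{2/3}.$$
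Let $N\to\infty$ and then $n\to\infty$. The error terms are uniform in $\rho$.

*Construction.* Fix $\epsilon\in(0,1)$ and a large $n$, and let
$$\lambda(t)=\big(\gamma(r(t))/\rho\big)^{2/3}+\epsilon .$$
Split $[0,1/12]$ into $K$ blocks, each carrying the same integral of $\lambda$. By symmetry, this integral is $(J+\epsilon)/(12K)$. We take $K=\lfloor N/(12(n+C))\rfloor$, where $n+C$ bounds the commutations per block in the construction below, including one junction. Block lengths are $O(1/N)$, uniformly in $\rho$.

In a block of length $\tau$, choose $t_0$ with $\tau\lambda(t_0)=(J+\epsilon)/(12K)$. Put
$$z=r(t_0),\qquad p=\frac{\rho\lambda(t_0)^{3/2}}{n+1}.$$
Then $\sigma_n(z)<p\le n^{-5/6}$. Use the signal of Proposition 1(iii), scaled in time, on the first fraction $1-N^{-1/4}$ of the block. Reserve the remainder for a slot.

To meet the constraint on the fundamental later, we let the slot depend on an auxiliary amplitude $\rho'$ with $|\rho'-\rho|\le\rho N^{-1/2}$. Let $\psi$ be the flux error for the reference $r'(t)=\rho'e^{2\pi it}$, starting the block at zero. For large $N$ we have $|r'-z|\le2\rho N^{-1/2}$ on the block. The slot therefore starts with $|\psi|\le2\rho\tau N^{-1/2}$.

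Choose the slot so that $\psi$ ends at zero. This requires an average voltage of modulus at most $\rho(1+3N^{-1/4})$, which is below $\rho_{\max}$ for large $N$. In the slot, $|\psi|\le C\rho\tau N^{-1/4}$. Altogether,
$$\|\psi\|_{L^2(\text{block})}\le\tau^{3/2}\big((1+Cn^{-1/3})p+C\rho N^{-1/4}\big).$$

Extend the signal from $[0,1/12]$ by (2). Since $\psi$ vanishes at both ends of this interval, it extends periodically, with the same norm on every twelfth of the period. The signal has at most $N$ commutations per period. Using $\lambda\ge\epsilon$, we get
$$\|\psi\|_{L^2[0,1]}\le\frac{\rho(J+\epsilon)^{3/2}}{12K}\Big(\frac{1+Cn^{-1/3}}{n+1}+C\epsilon^{-3/2}N^{-1/4}\Big). \tag{7}$$

*The fundamental.* By (2), all harmonics of $v(u)$ have orders congruent to 1 modulo 6 and real coefficients. The fundamental coefficient $a(\rho')$ is continuous in $\rho'$. Integration by parts and (7) give
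$$|a(\rho')-\rho'|\le2\pi\|\psi\|_{L^2}=O(\rho/N).$$
For large $N$, the intermediate value theorem provides an admissible $\rho'$ with $a(\rho')=\rho$.

For this pattern, the zero-mean flux error relative to $r$ is $\psi$ with its mean and fundamental removed. Hence $D_{\rm opp}\le\|\psi\|_{L^2}^2$. Multiply (7) by $N/\rho$, and let $N\to\infty$, $n\to\infty$ and $\epsilon\to0$, in that order. All estimates are uniform in $\rho$. □

**Remark 1.** In nominal steady state, the flux deviation from the OPP is zero and MP³C applies the pattern unchanged. Theorem 1 thus justifies the premise of [1] to leading order in $N$: no controller has a smaller asymptotic constant. Gains from relaxing the symmetries (2) vanish, in relative terms, as $N\to\infty$.

## IV. Closed-Form Bounds and Cell-Based Modulators

This section uses the line-to-line components of a complex number $z$,
$$z_{ab}=\operatorname{Re}z-\frac{\operatorname{Im}z}{\sqrt3},\qquad z_{bc}=\frac{2\operatorname{Im}z}{\sqrt3},\qquad z_{ca}=-z_{ab}-z_{bc}.$$
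They satisfy
$$|z|^2=\tfrac12\big(z_{ab}^2+z_{bc}^2+z_{ca}^2\big), \tag{8}$$
and $v(u)_{ab}=u_a-u_b$, and so on. Each commutation changes exactly two of the three components. Let $q(y)=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part.

**Proposition 3.** *On an interval of length $\tau$, let $\dot y=m(t)-d(t)$, where $m$ is integer valued with at most $M$ jumps. Suppose that $d$ stays at least $a>0$ above some integer and at least $b>0$ below the next one. Then*
$$\int y^2\ge\Big(\frac{ab}{a+b}\Big)^2\frac{\tau^3}{3(M+2)^2}.$$

*Proof.* The interval splits into at most $M+1$ pieces, on which alternately $\dot y\le-a$ and $\dot y\ge b$. There are at most $(M+2)/2$ pieces of each kind. Apply (5) and (4). □

For constant $d$, we may take $ab/(a+b)=q(d)$.

**Theorem 2** (Closed Form Within a Factor of Two). *For every $\ell\ge2$ and $0<\rho<\rho_{\max}$ we have $\Gamma_0\le\Gamma\le2\Gamma_0$, where*
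$$\Gamma_0(\rho)=\frac3{\sqrt8}\Big(\int_0^1q\Big(\frac{2\rho}{\sqrt3}\cos2\pi t\Big)^{2/3}dt\Big)^{3/2}.$$

*Proof.* Let $q_1,q_2,q_3$ be the values of $q$ at the line-to-line components of $z$, and put $S=\sum_iq_i^{2/3}$. We show that
$$S^3/24\le\gamma(z)^2\le S^3/6 . \tag{9}$$
The theorem then follows from (3), since the three components of $r(t)$ are shifted copies of one sinusoid.

With $n$ commutations, the three line-to-line voltages have $M_1+M_2+M_3\le2n$ jumps. Proposition 3, (8) and (4) give
$$\sigma_n^2\ge\frac16\sum_i\frac{q_i^2}{(M_i+2)^2}\ge\frac{S^3}{6(2n+6)^2}.$$
This proves the lower bound in (9).

For the upper bound, choose a real vector $u^*\in[0,\ell-1)^3$ with $v(u^*)=z$ and one entry zero. Modulate the other two phases between adjacent levels, using pulses of period one that are centered at $t=0$ and have averages given by $u^*$. This takes at most four commutations per period.

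Start from $\psi(0)=0$. Each line-to-line flux error is odd. On a half period its values are uniformly distributed over an interval of length $q_i/2$ that contains zero. Its mean square is thus at most $q_i^2/12$. Proposition 1(ii) and (8) give $\gamma^2\le\frac23\sum_iq_i^2$.

Finally, $q$ is even and subadditive, so the $q_i$ satisfy the triangle inequality. So do their powers $q_i^{2/3}$. Hence $q_i^{2/3}\le S/2$ and $\sum_iq_i^2\le S^3/4$. □

The next result shows that the advantage of OPPs persists at high pulse numbers. For $\ell=2$, it covers the entire linear range.

**Theorem 3** (Bounded Cells Are Suboptimal). *Let $\ell\ge2$ and $k\ge1$, and let $\rho\in(0,\rho_{\max})$ not be an integer. Then*
$$\liminf_{N\to\infty}N\sqrt{D_k(N,\rho)}>\Gamma(\rho).$$

*Proof.* Alternating between $(\lfloor\rho\rfloor,0,0)$ and $(\lfloor\rho\rfloor+1,0,0)$ shows that $\gamma(r(0))^2\le q(\rho)^2/3$. Consider a short arc $W=(0,w)$, or an integer translate of it. On $W$ we have $0<r_{bc}<1$. The components $r_{ab}$ and $r_{ca}$ are close to $\rho$ and $-\rho$.

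Let a cell-based signal have $M$ commutations in $W$, and put $E=\int_W|\psi|^2$. At least $(M-2k)/k$ cells have their closure in $W$. On each of them the integer $u_b-u_c$ has a noninteger average, so it jumps. The other two line-to-line voltages therefore have at most $(2-1/k)M+2$ jumps together.

Apply Proposition 3 to these two components. With (8) and (4),
$$E\ge\frac{q_w^2\,w^3}{3\,(1-\frac1{2k})^2(M+6)^2},$$
where $q_w\to q(\rho)>0$ as $w\to0$. By continuity of $\gamma$, we can fix $w$ and $c_0>0$, independently of the signal, such that
$$(M+6)^{2/3}E^{1/3}\ge\int_W\gamma(r(t))^{2/3}dt+c_0 .$$

On the rest of each period, use (6) with $h=N^{-1/2}$. Add the inequalities over $T$ periods using Hölder's inequality. Letting $T\to\infty$, $N\to\infty$ and $n\to\infty$ gives
$$\liminf_N\,(N^2D_k)^{1/3}\ge\Gamma^{2/3}+c_0 .\qquad\square$$

## V. Exact Solution for the Two-Level Converter at Low Modulation

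Let $\ell=2$ and $z=\rho e^{i\varphi}$. By symmetry, and up to a null set of angles, it suffices to consider $0<\varphi\le\pi/6$. Define
$$g_\varphi(j,k)=\Big(\frac{\cos^2\varphi}{j^2}+\frac{\sin^2\varphi}{k^2}\Big)^{-1/2},\qquad \nu(\varphi)=\min_{j\in\{1,2,\dots\}}\frac{2j+4}{1+g_\varphi(j,1)} . \tag{10}$$
The minimum is attained because $g_\varphi(j,1)\le1/\sin\varphi$. We write $\beta=1/\nu(\varphi)$, $c=\cos\varphi$ and $s=\sin\varphi$. Since $g_\varphi(1,1)=1$ and $g_\varphi(j,1)\le j$, we have $1/3\le\beta\le1/2$.

The lower bound will split a signal into runs around the two zero positions $000$ and $111$. The following proposition limits what each kind of run can contribute.

**Proposition 4.** *For all integers $j,k\ge1$,*
$$g_\varphi(j,k)\le\beta(2j+2k-1)+(3\beta-1), \tag{11a}$$
$$g_{\pi/3-\varphi}(j,k)\le\beta(2j+2k-1)-(3\beta-1). \tag{11b}$$

*Proof.* Let $f(t)=t/\sqrt{c^2+s^2t^2}$, so that $g_\varphi(j,k)=kf(j/k)$. By the definition of $\beta$,
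$$f(t)\le\beta(2t+4)-1 \tag{12}$$
for integers $t\ge1$. This is (11a) for $k=1$. Inequality (12) also holds at $t=0$.

At a minimizer $j$ in (10), we have $f(j)\le\min(j,1/s)$. Considering $j\le1/s$ and $j\ge1/s$ separately gives
$$1-2\beta=\frac{j+1-f(j)}{j+2}\ge\frac s{1+2s}\ge\frac s2 .$$
With $y=st/c$,
$$|f''(t)|=\frac{3sy}{c^2(1+y^2)^{5/2}}\le2s .$$
Between consecutive integers, $f$ thus exceeds its linear interpolant by at most $s/4\le(1-2\beta)/2$. From (12) we obtain, for all real $t\ge0$,
$$f(t)\le2\beta(t+1)-\tfrac12(1-2\beta).$$
Put $t=j/k$ and multiply by $k\ge2$. This proves (11a).

In (11b) the right side equals $1+2\beta(j+k-2)$, so equality holds for $j=k=1$. For $\theta\in[\pi/6,\pi/3]$, inequality (4) and concavity in $\sin^2\theta$ give
$$g_\theta(j,k)\le\frac{j+k}{(\cos^{2/3}\theta+\sin^{2/3}\theta)^{3/2}}\le\frac{j+k}{\big((3/4)^{1/3}+(1/4)^{1/3}\big)^{3/2}}\le\frac{j+k}{1.9}.$$
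For $j+k\ge3$, this is at most $1+\frac23(j+k-2)$. Since $\beta\ge1/3$, (11b) follows. □

**Theorem 4** (Exact Constant at Low Modulation). *Let $\ell=2$ and $0<\varphi\le\pi/6$. For $0<\rho<\sqrt3/2$,*
$$\gamma(\rho e^{i\varphi})\ge\frac{\rho}{\sqrt{12}}\Big(\frac1{\nu(\varphi)}+\frac\rho{1-\rho}\Big)^{-1}. \tag{13}$$
*As $\rho\to0$, the ratio $\gamma(\rho e^{i\varphi})/\rho$ tends to $\nu(\varphi)/\sqrt{12}$. The limit is attained by the periodic sequence*
$$000,\ (100,\,000)^{j-1},\ 100,\ 110,\ 111,\ 110,\ 100, \tag{14}$$
*where $j$ is a minimizer in (10). Consequently, as $N\to\infty$ and $\rho\to0$ at arbitrary relative rates, both $N\sqrt{D_{\rm all}}/\rho$ and $N\sqrt{D_{\rm opp}}/\rho$ tend to*
$$\Gamma_*=\frac1{\sqrt{12}}\Big(\frac6\pi\int_0^{\pi/6}\nu(\varphi)^{2/3}d\varphi\Big)^{3/2}. \tag{15}$$

*Proof.* *Decomposition into runs.* A signal on $[0,1]$ with at most $n$ commutations is a walk on the cube $\{0,1\}^3$. Call a position *lower* if at most one entry equals one, and *upper* otherwise. Split the walk into maximal lower and upper runs. The two kinds alternate.

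A lower run alternates between $000$ and the positions $100$, $010$, $001$. Upper runs behave likewise around $111$. Let $m$ be the number of visits of a run to its zero position. Apart from the first and last run, a run has $2m$ internal commutations and one that ends it. Accounting for the two exceptions,
$$\sum_{\rm runs}(2m+1)\le n+3 . \tag{16}$$

*Distortion within a run.* Consider a lower run with $m\ge1$ that spends total time $Z$ at $000$. Among the $m-1$ pulses between these visits, let $j-1$ use $100$ and $k-1$ use $010$. Then $2j+2k-1\le2m+1$.

Delete the pulses from the time axis. On the remaining time, $\operatorname{Re}\psi$ falls at rate $\rho c$. It can jump upward only at a pulse $100$, because the other two voltages have negative real part. Similarly, $\operatorname{Im}\psi$ falls at rate $\rho s$ and can jump upward only at a pulse $010$.

Thus (5) applies to the real part on $j$ pieces and to the imaginary part on $k$ pieces. By (4), the time spent at $000$ contributes at least
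$$\frac{\rho^2Z^3}{12}\Big(\frac{c^2}{j^2}+\frac{s^2}{k^2}\Big)=\frac{\rho^2Z^3}{12\,G^2},\qquad G=g_\varphi(j,k),$$
to $\int|\psi|^2$.

The map $u\mapsto(1-u_c,1-u_b,1-u_a)$ exchanges upper and lower positions and sends $v$ to $e^{i\pi/3}\bar v$. The same bound therefore holds for an upper run, with $G=g_{\pi/3-\varphi}(j,k)$.

*Summation.* Set $G=0$ for runs with $m=0$. Every run satisfies
$$G\le\beta(2m+1)\pm(3\beta-1),$$
with the plus sign for lower runs and the minus sign for upper runs. For $m\ge1$ this is Proposition 4. For $m=0$ it follows from $1/3\le\beta\le1/2$. The signs alternate, so (16) gives
$$\sum_{\rm runs}G\le\beta(n+3)+\tfrac12 .$$

There are at most $n+1$ dwell intervals at nonzero voltages. On each of them $\dot\psi$ is constant with modulus at least $1-\rho$. Apply (5) to these intervals, and combine all contributions by (4). The total time is one, so
$$\sigma_n\ge\frac\rho{\sqrt{12}}\Big(\beta(n+3)+\frac12+\frac{(n+1)\rho}{1-\rho}\Big)^{-1}.$$
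This proves (13).

*Attainment.* The sequence (14) has $2j+4$ commutations per period. Put $g=g_\varphi(j,1)$ and
$$w=\tfrac12\big(cg/j+isg+e^{i\varphi}\big).$$
Since $sg\le1$, we have $2\operatorname{Im}w\le1+s\le3/2\le\sqrt3c\le2\sqrt3\operatorname{Re}w$. Hence $w$ is a nonnegative combination of $v(100)$ and $v(110)$. Choose the dwell times as follows:

- Each visit to $000$ lasts $g/j$, and the visit to $111$ lasts $1$.
- Each of the $j-1$ isolated pulses $100$ lasts $\rho cg/j$.
- Each of the two passages between $000$ and $111$ delivers the volt-seconds $\rho w$.

Shorten the visits to the zero positions by a common factor $1-O(\rho)$, so that the period is $1+g$. The volt-seconds per period are $(1+g)z$, so $\psi$ is periodic.

Start from $\psi=\frac\rho2(cg/j+isg)$. As $\rho\to0$, the function $\psi/\rho$ remains bounded and converges almost everywhere. During the visits to $000$, its real part tends to a centered sawtooth of height $cg/j$, and its imaginary part to one centered ramp of height $sg$. During the visit to $111$, it runs from $e^{i\varphi}/2$ to $-e^{i\varphi}/2$.

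Both parts have mean square $1/12$, because $(cg/j)^2+(sg)^2=1$. Proposition 1(ii) gives
$$\limsup_{\rho\to0}\frac{\gamma(\rho e^{i\varphi})}\rho\le\frac{2j+4}{\sqrt{12}\,(1+g)}=\frac{\nu(\varphi)}{\sqrt{12}},$$
which matches (13).

Since $\gamma\le C\rho$, dominated convergence yields $\Gamma(\rho)/\rho\to\Gamma_*$. The uniformity in Theorem 1 gives the joint limit. □

**Remark 2.** For $j=1$, sequence (14) is conventional SVM, and the ratio in (10) equals 3. Comparing $j=1$ with $j=2$ shows that $\nu<3$ whenever $\sin^2\varphi<11/75$. As $\varphi\to0$, we have $\nu\to2$ and the minimizing $j$ grows without bound. The optimal sequences thus insert more and more single-phase pulses as the reference approaches an active voltage vector.

## VI. Numerical Values

Table I lists the minimizers in (10). These values and the constants below are rounded numerical evaluations of the formulas, and no proof depends on them.

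**TABLE I.** Optimal sequences for the two-level converter as $\rho\to0$

| Angle to the nearest active vector | $j$ | Commutations per sequence | $\nu$ |
|---|---|---|---|
| 22.5° to 30° | 1 | 6 | 3 |
| 11.5° to 22.5° | 2 | 8 | 2.77 to 3 |
| 7.3° to 11.5° | 3 | 10 | 2.62 to 2.77 |
| 5.2° to 7.3° | 4 | 12 | 2.51 to 2.62 |
| below 5.2° | 5, 6, … | $2j+4$ | 2 to 2.51 |

Quadrature of (15) gives $\Gamma_*\approx0.80$. The corresponding constant of SVM is $3/\sqrt{12}\approx0.87$, and the ratio is about $0.92$. At low modulation and high pulse numbers, a two-level converter can therefore reduce the distortion of SVM by about 8% at equal switching frequency. No switching signal achieves a larger asymptotic reduction.

The bound of Theorem 2 satisfies $\Gamma_0/\rho\to0.74$ approximately as $\rho\to0$, for every $\ell$. A multilevel converter can also use the two-level sequences. Its constant $\Gamma/\rho$ at low modulation thus lies between about $0.74$ and $0.80$. This includes the three-level converter considered in [1].

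## VII. Future Work

The main open problem is the exact local constant at a fixed nonzero amplitude, and for three or more levels at low amplitude. Proposition 1(iv) reduces it to finite-dimensional problems with a controlled relative error, but does not identify the optimal sequences.

Our results give no sharp estimate at the low pulse numbers of medium-voltage drives near nominal speed. That would require the next term of the expansion in $1/N$. Minimum dwell times, switching losses that depend on the current, and $LC$ filters are further cases that the present model does not cover.
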